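# Zero-Scale Asymptotics and Duality for Polynomials Quasiconvex on a Convex Set

Claude

*Autonomous unpublished manuscript*

We study minimization problems whose data are polynomials of degree at most $d$, quasiconvex on a closed convex set $C\subseteq\mathbb R^n$ but possibly not outside it. Assume that the optimal value is finite and that some feasible point lies in the relative interior of $C$. We prove that the value function is then lower semicontinuous at zero, with Hölder exponent $d^{-\min\{s,n\}}$, where $s$ is the number of nonaffine constraints. The exponent is best possible for even $d$. No asymptotic hypothesis, Slater condition or attainment is required. Consequently, a surrogate dual and a power Lagrangian dual have no gap, and the ordinary Lagrangian dual has none if the closed upper image of the data is convex.

We also determine the form of the zero-scale asymptotic function of such polynomials, and prove an existence theorem for minimizing sequences that stay away from the relative boundary of $C$. For polyhedral $C$, sublevel sets lie within $O((1+\|x\|)^{1/2})$ of their asymptotic cones.

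*Keywords:* Asymptotic analysis, quasiconvex polynomial, duality gap, error bound, Frank–Wolfe theorem.

*2020 Mathematics Subject Classification:* 90C26, 90C23, 90C31, 90C46.

## 1. Introduction

In a noncoercive problem, existence of solutions and absence of a duality gap are usually derived from a hypothesis on the directions along which the data do not increase. Flores-Bazán and Hadjisavvas [7] describe these directions through the zero-scale asymptotic function. For a function $f$ on a closed convex set $C\subseteq\mathbb R^n$, it is

$$f_{0,q}^\infty(v)=\sup_{x\in C}\,\sup_{t\ge0}\,\big(f(x+tv)-f(x)\big)\quad\text{if } v\in C^\infty, \tag{1}$$

and $+\infty$ otherwise. With $J\doteq\{1,\dots,m\}$, consider the problem

$$\mu\doteq\inf_{x\in K}f(x),\qquad K\doteq\{x\in C: g_i(x)\le0\ \ \forall i\in J\}, \tag{2}$$

and its value function $\psi(a)\doteq\inf\{f(x):x\in C,\ g_i(x)\le a_i\ \forall i\in J\}$. For a class of quasiconvex data, Theorem 5.2 of [7] (see also [6]) shows that $\psi$ is lower semicontinuous (lsc) at $0$ if the cone $R_0$ on which all the zero-scale functions vanish is a subspace. This amounts to coercivity modulo a subspace. It fails even for a linear program whose solution set is a half-line.

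No such hypothesis is needed for faithfully convex functions on $\mathbb R^n$ [17], or for polynomials that are quasiconvex on all of $\mathbb R^n$ [2, 3, 14]. In the polynomial case the reason is a closedness theorem of Frank–Wolfe type.

However, the standard nonconvex examples are quasiconvex only on a subset, such as $-x_1x_2$ on $\mathbb R^2_+$ and $-\det$ on the positive semidefinite cone. Quadratic objectives of this kind are treated in [12] and in [7, Section 6], and the latter mentions constraints of the same kind as a possible continuation. With such constraints the Frank–Wolfe theorem is false: $x_1$ has no minimum on $\{x\in\mathbb R^2_+:1-x_1x_2\le0\}$.

We show that lower semicontinuity nevertheless survives. Let the data be polynomials of degree at most $d$ that are quasiconvex on $C$, and let $s$ of the constraints be nonaffine. If $\mu$ is finite and $K$ meets the relative interior of $C$, then our main result (Theorem 5.3) is

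$$\psi(a)\ \ge\ \mu-c\big(\|a^+\|^{\gamma}+\|a^+\|^{d}\big)\quad\forall a\in\mathbb R^m,\qquad \gamma\doteq d^{-\min\{s,n\}}. \tag{3}$$

The set $C$ need not be semialgebraic. The exponent $d$ is optimal, and so is $\gamma$ when $d$ is even. Lower semicontinuity can fail if $K$ lies in the relative boundary of $C$, or if the objective is rational. The error bound behind (3) improves the general exponents known to us even for convex polynomials on $\mathbb R^n$ [4, 9].

Section 2 collects notation and elementary tools. Section 3 computes the zero-scale function of a polynomial, and Section 4 applies it to the existence of minima. Section 5 proves (3) and three duality theorems. Section 6 gives finer estimates when $C$ is a polyhedron.

## 2. Notations and basic definitions

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $d\ge1$. We write $C^\infty$, $\operatorname{ri}C$ and $\operatorname{rbd}C$ for its asymptotic cone, relative interior and relative boundary. Standard facts on convex sets are taken from [16]. We set $t^+\doteq\max\{t,0\}$, componentwise for vectors, and $\operatorname{dist}(x,\emptyset)\doteq+\infty$. The closed ball is denoted by $B(x,r)$.

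A function $f$ is *quasiconvex on $C$* if all the sets $S_\lambda(f)\doteq\{x\in C:f(x)\le\lambda\}$ are convex. Let $\mathcal Q_d(C)$ be the set of such polynomials of degree at most $d$, and put

$$R_q(f)\doteq\{v\in C^\infty:f^\infty_{0,q}(v)=0\}.$$

Pointwise limits of quasiconvex functions are quasiconvex. For $f\in\mathcal Q_d(C)$ and $x,z\in C$,

$$f(x)\le f(z)\ \Longrightarrow\ \nabla f(z)^\top(x-z)\le0. \tag{4}$$

In proofs we may restrict the data to $\operatorname{aff}C$, and so assume $\operatorname{int}C\neq\emptyset$.

Hoffman's lemma [8] states that $\operatorname{dist}(x,P)\le c\|(Ax-b)^+\|$ for a nonempty polyhedron $P=\{x:Ax\le b\}$. Hence $\operatorname{dist}(x,\bigcap_iP_i)\le c\max_i\operatorname{dist}(x,P_i)$ for finitely many polyhedra with a common point.

We also use two classical inequalities for a univariate polynomial $p$ of degree at most $d$ [5].

- (Markov) If $|p|\le\eta$ on an interval of length $l$, then $|p'|\le2d^2\eta/l$ there.
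- (Chebyshev) If $|p|\le\eta$ on $[-1,1]$, then $|p(t)|\le\eta(2t)^d$ for $t\ge1$.

**Lemma 2.1.** *Let $p$ be a univariate polynomial of degree at most $d$, and let $0<\theta\le1$ and $\eta,M\ge0$.*

- (a) *If $|p|\le\eta$ on $[0,\theta]$, then $|p(1)|\le\eta(4/\theta)^d$.*
- (b) *If $p$ is quasiconvex on $[0,1]$, $p(0)\le\alpha$ and $p(1)\le\alpha+M$, then $p(\theta)\le\alpha+d^2\theta M$.*
- (c) *If $p$ is quasiconvex on $[0,1]$, $p(0)\le\eta$ and $p(1)<-\eta(4/\theta)^d$, then $p(\theta)<0$.*

**Proof.** (a) is Chebyshev's inequality after an affine change of variable.

(b): Let $t_0\doteq\max\{t\in[0,1]:p(t)\le\alpha\}$. Since $p\le\alpha$ on $[0,t_0]$, we may assume $\theta>t_0$. Then $p(t_0)=\alpha$ and $\alpha\le p\le\alpha+M$ on $[t_0,1]$. Markov's inequality for $p-\alpha-M/2$ gives
$$p(\theta)-\alpha\le d^2M\,\frac{\theta-t_0}{1-t_0}\le d^2\theta M.$$

(c): If $p(\theta)\ge0>p(1)$, quasiconvexity gives $0\le p\le\eta$ on $[0,\theta]$. This contradicts (a). $\square$

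**Lemma 2.2.** *If $f\in\mathcal Q_d(C)$ attains its maximum over $C$ at a point $z\in\operatorname{int}C$, then $f$ is constant.*

**Proof.** The convex set $\{x\in C:f(x)<f(z)\}$ omits $z$, so it lies in a closed halfspace with $z$ on its boundary. Thus the polynomial $f$ is constant on an open half-ball, and hence everywhere. $\square$

## 3. The zero-scale asymptotic function of a polynomial

### 3.1. Basic properties

For polynomials bounded from below, the invariance in (ii) below appears in the proof of [13, Theorem 1]. We also need (iii), which holds at every relatively interior point.

**Proposition 3.1.** *Let $f\in\mathcal Q_d(C)$ and $v\in C^\infty$. Exactly one of the following holds:*

- (i) *$f(x+tv)\to+\infty$ as $t\to+\infty$, for all $x\in C$;*
- (ii) *$f(x+tv)=f(x)$ for all $x\in\operatorname{aff}C$ and $t\in\mathbb R$;*
- (iii) *$t\mapsto f(x+tv)$ is nonincreasing on $\mathbb R_+$ for all $x\in C$, and tends to $-\infty$ for all $x\in\operatorname{ri}C$.*

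*Consequently, $f^\infty_{0,q}$ is the indicator function of $R_q(f)$, and $R_q(f)=(S_\lambda(f))^\infty$ whenever $S_\lambda(f)\ne\emptyset$.*

**Proof.** Assume $\operatorname{int}C\neq\emptyset$ and that (i) fails. Then $f\le\lambda$ on $x+\mathbb R_+v$ for some $x\in C$ and $\lambda\in\mathbb R$. Given $y\in C$, the closed convex set $S_{\max\{\lambda,f(y)\}}(f)$ contains this half-line and $y$, so it contains $y+\mathbb R_+v$. The polynomial $t\mapsto f(y+tv)$ is therefore constant or tends to $-\infty$. By quasiconvexity it is nonincreasing on $\mathbb R_+$.

If (ii) fails too, write $f(y+tv)=\sum_{j\le k}a_j(y)t^j$ with $k\ge1$ and $a_k\not\equiv0$. The polynomial $a_k(y)=\lim_{t\to+\infty}t^{-k}f(y+tv)$ is quasiconvex and nonpositive on $C$. By Lemma 2.2 it cannot vanish in $\operatorname{int}C$. This gives (iii).

The value $f^\infty_{0,q}(v)$ is $+\infty$ in case (i) and $0$ in the other two cases. The last assertions follow. $\square$

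The function $-x_1x_2$ on $\mathbb R^2_+$ shows that the divergence in (iii) may fail on the boundary.

### 3.2. The form of the cone $R_q$

Part (b) of the next lemma is a conic version, for forms, of the description of quasiconvex polynomials of odd degree on $\mathbb R^n$ in [1].

**Lemma 3.2.** *Let $D$ be a closed convex cone with span $E$. Let $p$ be a homogeneous polynomial of degree $k\ge1$ (possibly zero) that is quasiconvex on $D$.*

- (a) *If $p\ge0$ on $D$, then $\{v\in D:p(v)=0\}=D\cap V$ for a subspace $V$.*
- (b) *If $p$ takes both signs on $D$, then $k$ is odd and $p=\ell^k$ on $E$ for a linear form $\ell$.*

**Proof.** We work in $E$. Let $V$ be the subspace of those $v\in E$ such that $p(w+tv)=p(w)$ for all $w\in E$, $t\in\mathbb R$.

(a): Clearly $p=0$ on $V$. If $v\in D$ and $p(v)=0$, then alternatives (i) and (iii) of Proposition 3.1 are excluded for $p$ on $D$. So $v\in V$.

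(b): Let $Z\doteq\{v\in D:p(v)\le0\}$ and $\Sigma\doteq\operatorname{bd}Z\cap\operatorname{int}D$. On $D$, the function $(p^+)^{1/k}$ is the gauge of the convex set $\{v\in D:p(v)\le1\}$. It is thus convex, and locally Lipschitz on $\operatorname{int}D$.

Take $z\in\Sigma$. A supporting hyperplane of $Z$ at $z$ provides an open halfspace of directions $w$ such that
$$0<p(z+tw)=O(t^k)\quad\text{as } t\downarrow0.$$
The coefficients of $1,t,\dots,t^{k-1}$ in $p(z+tw)$ are polynomials in $w$ that vanish on this halfspace, hence everywhere. Thus $p(z+w)=p(w)$ for all $w$. A periodic polynomial is constant, so $z\in V$.

It follows that $(\operatorname{int}D)\setminus V$ is covered by the disjoint open sets $\operatorname{int}Z$ and $(\operatorname{int}D)\setminus Z$. It meets both, since $p$ takes both signs on $\operatorname{int}D$ and vanishes on $V$. A subspace of codimension at least two does not disconnect an open convex set, so $V$ is a hyperplane. Hence $p$ is a multiple of the $k$-th power of a linear form. As $p$ changes sign, $k$ is odd, and the multiple can be absorbed in the form. $\square$

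For quadratic functions, formula (36) of [7] describes $R_q$ by one quadratic inequality and a family of linear ones. In any degree, a subspace and one linear inequality suffice. For $C=\mathbb R^n$, the polyhedrality of this cone goes back to [2].

**Theorem 3.3.** *Let $f\in\mathcal Q_d(C)$.*

- (a) *There are a subspace $V$ and a linear form $\ell$, possibly zero, such that*
$$R_q(f)=\{v\in C^\infty\cap V:\ell(v)\le0\}.$$
- (b) *Fix $x_0\in C$. Put $e(v)\doteq0$ on $R_q(f)$ and $e(v)\doteq\deg_tf(x_0+tv)$ on $C^\infty\setminus R_q(f)$. For each integer $j\ge0$, the set $\{v\in C^\infty:e(v)\le j\}$ is the intersection of $C^\infty$ with a polyhedral cone.*

**Proof.** Write $f(x_0+v)=\sum_{k=0}^dp_k(v)$ with $p_k$ homogeneous of degree $k$. By Proposition 3.1, a vector $v\in C^\infty$ lies in $R_q(f)$ exactly when $p_d(v),\dots,p_1(v)$ all vanish or the first nonzero one is negative. Put
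$$D_d\doteq C^\infty,\qquad D_{k-1}\doteq\{v\in D_k:p_k(v)=0\}.$$

Suppose that $k\ge1$, that $D_k$ is the intersection of $C^\infty$ with a subspace, and that $R_q(f)\subseteq D_k$. This is true for $k=d$. On $D_k$ we have $p_k(v)=\lim_{t\to+\infty}t^{-k}f(x_0+tv)$, so $p_k$ is quasiconvex there.

If $p_k\ge0$ on $D_k$, then $R_q(f)\subseteq D_{k-1}$, and Lemma 3.2(a) lets us continue with $k-1$. If we reach $k=0$ in this way, then $R_q(f)=D_0$.

Otherwise we stop at an index $k\ge1$ for which $p_k$ takes a negative value on $D_k$. Then
$$\{v\in D_k:p_k(v)<0\}\subseteq R_q(f)\subseteq\{v\in D_k:p_k(v)\le0\}.$$
If $p_k\le0$ on $D_k$, the left set is dense in $D_k$, because $p_k$ is a nonzero polynomial on its span. If not, Lemma 3.2(b) gives $p_k=\ell^k$ with $k$ odd, and the left set is dense in $\{v\in D_k:\ell(v)\le0\}$. Since $R_q(f)$ is closed, it equals the right set in both cases. This proves (a).

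With $k$ the stopping index, the set in (b) is $R_q(f)$ for $j<k$ and $D_{\min\{j,d\}}$ for $j\ge k$. $\square$

In particular, for polynomial data the cone $R_0=R_q(f)\cap\bigcap_iR_q(g_i)$ of [7] is the intersection of $C^\infty$ with a polyhedral cone.

## 4. Existence of minima

The next result is a counterpart of [7, Lemma 5.1] with no assumption on $R_0$.

**Theorem 4.1.** *Let $h_i\in\mathcal Q_d(C)$ and $b_i\in\mathbb R$, for $i$ in a finite set. Suppose that $x_k\in C$ satisfy $\inf_k\operatorname{dist}(x_k,\operatorname{rbd}C)>0$ and $\limsup_kh_i(x_k)\le b_i$ for all $i$. Then there is $\bar x\in\operatorname{ri}C$ with $h_i(\bar x)\le b_i$ for all $i$.*

**Proof.** We use induction on $\dim C$, the case of a point being trivial. Assume $\operatorname{int}C\ne\emptyset$, so that $B(x_k,\delta)\subseteq C$ for some $\delta>0$. If $(x_k)$ has a cluster point, take it as $\bar x$.

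Otherwise, along a subsequence, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v\in C^\infty$. The sequence lies in a sublevel set of each $h_i$, so $v\in R_q(h_i)$. Let $I$ be the set of indices for which Proposition 3.1(ii) holds. For the others, (iii) holds.

Let $\pi$ be the orthogonal projection onto $v^\perp$, and put $C'\doteq\overline{\pi(C)}$. For $i\in I$ we have $h_i=h_i\circ\pi$. Thus $h_i$ is quasiconvex on $\pi(C)$, and by continuity on $C'$. Also $B(\pi(x_k),\delta)\cap v^\perp\subseteq C'$.

Since $\operatorname{ri}C'=\pi(\operatorname{int}C)$, the induction hypothesis gives $x\in\operatorname{int}C$ with $h_i(x)\le b_i$ for $i\in I$. By (iii), the point $\bar x\doteq x+tv\in\operatorname{int}C$ satisfies the remaining inequalities as well when $t$ is large. $\square$

**Corollary 4.2.** *Let $f,g_i\in\mathcal Q_d(C)$ and $\mu\in\mathbb R$. Problem (2) has a solution in $\operatorname{ri}C$ if and only if some minimizing sequence stays at a positive distance from $\operatorname{rbd}C$.*

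For $C=\mathbb R^n$ the condition is automatic, and one recovers the Frank–Wolfe theorems of [2, 3]. In general, attainment can fail only if all minimizing sequences approach $\operatorname{rbd}C$, as in the example of the introduction.

## 5. Stability and zero duality gap

In this section $g_i\in\mathcal Q_d(C)$ for $i\in J$, and $s$ is the number of nonaffine $g_i$. We put
$$\gamma\doteq d^{-\min\{s,n\}},\qquad\varepsilon(x)\doteq\max_{i\in J}g_i^+(x).$$

### 5.1. Restoring feasibility

We begin with a constraint that can only hold with equality. The estimate is uniform on a possibly unbounded set.

**Lemma 5.1.** *Let $P$ be a polyhedron and let $g\in\mathcal Q_d(C)$ be nonnegative on $X\doteq C\cap P$. Assume that $Z\doteq\{x\in X:g(x)=0\}$ meets $\operatorname{int}C$, and put $M\doteq\operatorname{aff}Z$. Then $g=0$ on $M$, and there is $c>0$ such that*
$$\operatorname{dist}(y,M)\le c\,g(y)^{1/d}\quad\text{for all } y\in X\text{ with } g(y)\le1.$$

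**Proof.** The set $Z$ is convex, so the polynomial $g$ vanishes on $M$. Since $\operatorname{ri}Z\subseteq\operatorname{int}C$, we may translate so that $0\in\operatorname{ri}Z\cap\operatorname{int}C$.

Let $T$ be the cone generated by $P$. It is polyhedral and contains the subspace $M$, so $T+M=T$. Choose $r>0$ with $T\cap B(0,r)\subseteq X$.

We first reduce to a bounded set. Define
$$W\doteq\{v\in M:g(x+tv)=g(x)\ \ \forall x\in\operatorname{aff}X,\ t\in\mathbb R\},$$
$$X'\doteq\overline{X+W}\subseteq T,\qquad S\doteq\{x\in X':g(x)\le1\}.$$
Then $g$ is nonnegative and quasiconvex on $X'$, $\operatorname{aff}X'=\operatorname{aff}X$, and $S+W=S$.

Let $v\in S^\infty$. By Proposition 3.1 on $X'$, $g$ is invariant along $v$ on $\operatorname{aff}X$. For small $t>0$ we have $tv\in T\cap B(0,r)\subseteq X$ and $g(tv)=0$. So $v\in M$, and therefore $v\in W$. Thus $S^\infty=W$, and $S\cap W^\perp$ is compact. Fix $\rho\in\,]0,1]$ with $\rho(S\cap W^\perp)\subseteq B(0,r/2)$.

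Now let $y\in X$ with $g(y)\le1$, and let $y'$ be its projection onto $W^\perp$. Then $y'\in S$ and $g(\rho y')\le g(y')=g(y)$. Write $\rho y'=a+b$ with $a\in M$ and $b\in M^\perp\cap T$. Both vectors have norm at most $r/2$, and $\|b\|=\rho\operatorname{dist}(y,M)$. We may assume $b\ne0$.

The compact set
$$\{a'+b':a'\in M,\ \|a'\|\le r/2,\ b'\in M^\perp\cap T,\ \|b'\|=r/2\}$$
lies in $X\setminus M$, so $g\ge\kappa$ on it for some $\kappa>0$ independent of $y$. Put $\theta\doteq2\|b\|/r$ and $p(t)\doteq g(a+tb/\theta)$. Since $p(0)=0$ and $p(\theta)\le g(y)$, we have $0\le p\le g(y)$ on $[0,\theta]$. Lemma 2.1(a) gives $\kappa\le p(1)\le g(y)(4/\theta)^d$, which is the required estimate. $\square$

A bound on the distance to $K$ is not enough to control $\psi$, since $f$ need not be uniformly continuous. We instead restore feasibility by a small convex combination with a point of a fixed compact set.

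For convex systems with a Slater point this device is Robinson's [15]. The successive reduction of dimension follows the idea behind the singularity degree estimates of Wang and Pang [20] and Sturm [19]. Since sums of quasiconvex constraints need not be quasiconvex, we separate their sublevel sets rather than combine the functions.

**Theorem 5.2.** *Assume $K\cap\operatorname{ri}C\ne\emptyset$. There are a compact set $B\subseteq C$ and $c>0$ such that, for every $x\in C$, there exist $z\in B$ and $\theta\in[0,1]$ with*
$$(1-\theta)x+\theta z\in K,\qquad\theta\le c\,\varepsilon(x)^\gamma.$$
*In particular, for some $c'>0$,*
$$\operatorname{dist}(x,K)\le c'(1+\|x\|)\,\varepsilon(x)^\gamma\quad\forall x\in C. \tag{5}$$

**Proof.** Assume $\operatorname{int}C\neq\emptyset$, and fix $x_0\in K$ and $r>0$ with $B(x_0,r)\subseteq C$. It suffices to treat small positive values of $\varepsilon(x)$. Indeed, we may take $\theta=0$ if $\varepsilon(x)=0$, and $\theta=1$, $z=x_0$ if $\varepsilon(x)$ exceeds a fixed positive number. All implied constants below are independent of $x$.

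*Moves.* A *move of size $\theta$* replaces $y\in C$ by $(1-\theta)y+\theta z$, where $z$ lies in a compact convex subset of $C$ independent of $x$. Two consecutive moves form a move whose size is at most the sum of their sizes.

Let $Q$ be a polyhedron containing $x_0$, and let $y\in C$ with $\delta\doteq\operatorname{dist}(y,Q)>0$. Let $y'$ be the projection of $y$ onto $Q$, and put $\theta\doteq\delta/(r+\delta)$. Then

$$(1-\theta)y+\theta\Big(x_0+\frac r\delta(y'-y)\Big)=(1-\theta)y'+\theta x_0\in C\cap Q. \tag{6}$$

So a move of size at most $\delta/r$ takes $y$ into $C\cap Q$.

*Admissible triples.* Let $P$ be a polyhedron, $I\subseteq J$ and $k\ge0$ an integer. Write $\eta\doteq\varepsilon(x)^{1/d^k}$. We call $(P,I,k)$ *admissible* if:

- $K=\{y\in C\cap P:g_i(y)\le0\ \forall i\in I\}$;
- $k+\dim P\le n$;
- every $x\in C$ with small $\varepsilon(x)>0$ can be taken to a point $y\in C\cap P$ by a move of size $O(\eta)$.

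By Lemma 2.1(b), this point $y$ satisfies $g_i^+(y)=O(\eta)$ for all $i\in J$.

We start with the polyhedron $P$ defined by the affine constraints, the set $I$ of the $s$ remaining indices, and $k=0$. This triple is admissible by Hoffman's lemma and (6).

We shall use the following rule.

$(*)$ *If $(P,I,k)$ is admissible, $M\supseteq K$ is an affine subspace, and $\operatorname{dist}(y,M)=O(\eta^{1/d})$, then $(P\cap M,I,k')$ is admissible for some $k'\in\{k,k+1\}$.*

If $P\subseteq M$, take $k'=k$. Otherwise $\dim(P\cap M)<\dim P$. Hoffman's lemma gives $\operatorname{dist}(y,P\cap M)=O(\eta^{1/d})$, and (6) allows $k'=k+1$.

Now take an admissible triple. If $I=\emptyset$, then $y\in K$ and we stop. Otherwise one of three cases occurs.

*Case 1: the set $I_0\doteq\{i\in I:g_i\ge0\text{ on }C\cap P\}$ is nonempty.* For $i\in I_0$, Lemma 5.1 gives an affine subspace $M_i\supseteq K$ on which $g_i=0$, with $\operatorname{dist}(y,M_i)=O(\eta^{1/d})$. By Hoffman's lemma, $(*)$ applies to $M\doteq\bigcap_{i\in I_0}M_i$. The constraints in $I_0$ hold on $M$, so $(P\cap M,I\setminus I_0,k')$ is admissible. We have removed at least one index and increased $k$ by at most one.

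*Case 2: some $z\in C\cap P$ satisfies $g_i(z)<0$ for all $i\in I$.* If $\dim P=0$, then $y=x_0\in K$. Otherwise $k+1\le n$, and by Lemma 2.1(c) a move towards $z$ of size $O(\eta^{1/d})$ takes $y$ into $K$. We stop, having disposed of at least one index and increased $k$ by at most one.

*Case 3: each $g_i$, $i\in I$, is negative somewhere on $C\cap P$, but there is no common such point.* The sets $A_i\doteq\{w\in\operatorname{int}C:g_i(w)<0\}$ are open and convex. Each contains a point $z_i\in P$, obtained by moving a point where $g_i<0$ slightly towards $x_0$.

The product $\prod_{i\in I}A_i$ misses the convex set $\{(w,\dots,w):w\in P\}$. By separation there are vectors $u_i$, not all zero, such that the affine functions
$$\ell_i(w)\doteq u_i^\top w-\sup_{w'\in A_i}u_i^\top w'$$
are finite and satisfy $\sum_{i\in I}\ell_i\ge0$ on $P$.

Let $I_1\doteq\{i\in I:u_i\ne0\}$. For $i\in I_1$ we have $\ell_i<0$ on the open set $A_i$, and for the other indices $\ell_i=0$. Since $z_i\in A_i\cap P$, the set $I_1$ has at least two elements.

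Let $w\in C\cap P$ satisfy $g_i(w)\le\tau$ for all $i\in I$, with $\tau>0$ small. By Lemma 2.1(c), $(1-\theta)w+\theta z_i\in A_i$ for a positive $\theta=O(\tau^{1/d})$, which we may assume to be at most $1/2$. Hence $\ell_i(w)\le2\theta|\ell_i(z_i)|$. Together with $\sum_i\ell_i(w)\ge0$, this yields

$$|\ell_i(w)|=O(\tau^{1/d})\quad\forall i\in I. \tag{7}$$

Put $M\doteq\{w:\ell_i(w)=0\ \forall i\in I\}$. Letting $\tau\downarrow0$ in (7) shows $K\subseteq M$. Taking $w=y$ shows $\operatorname{dist}(y,M)=O(\eta^{1/d})$. So $(*)$ applies.

For $i\in I_1$ we have $g_i\ge0$ on $C\cap P\cap M$. Otherwise, moving slightly towards $x_0$ would give a point of $A_i\cap M$, where $\ell_i$ is both negative and zero. The next step is thus Case 1 with $I_0\supseteq I_1$. The two steps together remove at least two indices and increase $k$ by at most two.

The procedure therefore stops with $k\le s$ and $k\le n$. The resulting move takes $x$ into $K$ and has size $O(\varepsilon(x)^{1/d^k})=O(\varepsilon(x)^\gamma)$. Estimate (5) follows from $\operatorname{dist}(x,K)\le\theta\|x-z\|$. $\square$

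### 5.2. The value function and three dual problems

**Theorem 5.3.** *Let $f,g_i\in\mathcal Q_d(C)$. Assume $K\cap\operatorname{ri}C\ne\emptyset$ and $\mu\in\mathbb R$. Then there is $c>0$ such that*
$$f(x)\ge\mu-c\big(\varepsilon(x)^\gamma+\varepsilon(x)^d\big)\quad\forall x\in C. \tag{8}$$
*Hence (3) holds. In particular, $\psi$ is lsc at $0$ and never takes the value $-\infty$.*

**Proof.** We may assume $f(x)<\mu$. Take $B,z,\theta$ from Theorem 5.2, and let $L\doteq\max\{\mu,\max_Bf\}$. Choose $\varepsilon_0>0$ so that $d^2\theta\le1/2$ whenever $\varepsilon(x)\le\varepsilon_0$. For such $x$, Lemma 2.1(b) gives
$$\mu\le f\big((1-\theta)x+\theta z\big)\le f(x)+d^2\theta\,\big(L-f(x)\big).$$
Therefore

$$\mu-f(x)\le2d^2\theta(L-\mu)\le c_1\varepsilon(x)^\gamma\qquad\text{if }\varepsilon(x)\le\varepsilon_0. \tag{9}$$

Now suppose $\varepsilon(x)>\varepsilon_0$. Fix $x_0\in K$, and put $x_t\doteq x_0+t(x-x_0)$ and $\tau\doteq\varepsilon_0/(d^2\varepsilon(x))$. By Lemma 2.1(b), $\varepsilon(x_t)\le\varepsilon_0$ for $t\in[0,\tau]$. By (9) and quasiconvexity,
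$$\mu-c_1\varepsilon_0^\gamma\le f(x_t)\le f(x_0)\quad\forall t\in[0,\tau].$$
Lemma 2.1(a), applied to $f(x_t)-\mu$, gives $|f(x)-\mu|\le c_2(4/\tau)^d=c_3\varepsilon(x)^d$. $\square$

Set $F\doteq(f,g_1,\dots,g_m)$, and let $\sigma_i(u)\doteq\sup\{u^\top y:y\in S_0(g_i)\}$. Part (a) below is the conclusion of [7, Theorem 5.2(a)], obtained for polynomial data with the condition on $R_0$ replaced by $K\cap\operatorname{ri}C\ne\emptyset$. Parts (b) and (c) need no convexity of the image. The dual in (c) is of surrogate type, in the spirit of [10]: all the constraints are replaced by one linear inequality.

**Theorem 5.4.** *Under the assumptions of Theorem 5.3, the following assertions hold.*

- (a) *If $\overline{F(C)+\mathbb R^{1+m}_+}$ is convex, then*
$$\mu=\sup_{\Lambda\in\mathbb R^m_+}\,\inf_{x\in C}\Big\{f(x)+\sum_i\lambda_ig_i(x)\Big\}.$$
- (b) $\displaystyle\mu=\sup_{\Lambda\in\mathbb R^m_+}\,\inf_{x\in C}\Big\{f(x)+\sum_i\lambda_i\big(g_i^+(x)\big)^d\Big\}.$
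- (c) $\displaystyle\mu=\sup_{u_1,\dots,u_m\in\mathbb R^n}\inf\Big\{f(x):x\in C,\ \sum_iu_i^\top x\le\sum_i\sigma_i(u_i)\Big\}.$

**Proof.** In each case the right-hand side is at most $\mu$.

(a): The dual value is the biconjugate $\psi^{**}(0)$. Up to the order of coordinates, $\overline{F(C)+\mathbb R^{1+m}_+}$ is the epigraph of the lsc hull $\overline\psi$, which is thus convex. By (3), $\overline\psi$ is proper and $\overline\psi(0)=\mu$. Hence $\psi^{**}(0)=\overline\psi(0)=\mu$.

(b): Given $\eta>0$, there is $\lambda>0$ with $c(t^\gamma+t^d)\le\eta+\lambda t^d$ for all $t\ge0$. By (8), $f+\lambda\sum_i(g_i^+)^d\ge\mu-\eta$ on $C$.

(c): Let $\lambda<\mu$. If $S_\lambda(f)=\emptyset$, the choice $u_i=0$ gives a value at least $\lambda$. Otherwise, consider the convex set
$$D\doteq\{(x-y_1,\dots,x-y_m):x\in S_\lambda(f),\ y_i\in S_0(g_i)\}.$$
We claim that $0\notin\overline D$. Choose $x_0\in K$ and $r>0$ with $B(x_0,r)\cap\operatorname{aff}C\subseteq C$. Suppose that $x,y_i$ are as in the definition of $D$, with $\|x-y_i\|\le\delta$ for all $i$, where $\delta>0$. With $\theta\doteq\delta/(r+\delta)$,
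$$y\doteq(1-\theta)x+\theta x_0=(1-\theta)y_i+\theta\Big(x_0+\frac r\delta(x-y_i)\Big)\quad\forall i\in J.$$
Lemma 2.1(b) gives $f(y)\le\lambda+O(\delta)$ and $\varepsilon(y)=O(\delta)$. For small $\delta$ this contradicts (8), which proves the claim.

Strong separation now gives $u_1,\dots,u_m$ and $\beta>0$ such that $\sum_iu_i^\top x\ge\beta+\sum_i\sigma_i(u_i)$ for all $x\in S_\lambda(f)$. For this choice the inner infimum is at least $\lambda$. $\square$

### 5.3. Scope and sharpness

**Example 5.5.** Take $C=\mathbb R_+^2\times\mathbb R$, $f=x_1+x_3$, $g_1=1-x_1x_2$ and $g_2=x_3^2$. The cone $R_0=\mathbb R_+(0,1,0)$ is not a subspace, Slater's condition fails, and $\mu=0$ is not attained. Theorem 5.3 applies nonetheless.

**Example 5.6.** Let $d$ be even and $k\doteq\min\{s,n\}\ge1$. On $C=\mathbb R^n$, take the familiar convex chain (cf. [4])
$$f=-x_k,\qquad g_1=x_1^d,\qquad g_j=x_j^d-x_{j-1}\quad(2\le j\le k),$$
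repeating $g_1$ if $s>k$. Then $\mu=0$ and $\psi(t,\dots,t)\le-t^{1/d^k}$ for $t>0$. So $\gamma$ cannot be increased in (3) or in (5).

For any $d$, the data $C=\mathbb R_+$, $f=-x^d$, $g=x-1$ give $\psi(a)=-(1+a)^d$ for $a\ge0$. So the power $d$ cannot be decreased in (3) or in Theorem 5.4(b).

**Example 5.7.** (i) The relative interior condition cannot be dropped. For $C=\mathbb R^2_+$, $f=-x_1x_2$ and $g=x_1$, we have $\mu=0$ and $\psi(a)=-\infty$ for $a>0$.

(ii) The objective cannot be allowed to be rational. On $C=\mathbb R^3_+$ take
$$f=-\frac{x_1x_3}{1+x_2x_3},\qquad g=x_1-x_2.$$
For $\lambda>0$ the set $S_{-\lambda}(f)=\{x\in C:x_3(x_1-\lambda x_2)\ge\lambda\}$ is convex, so $f$ is quasiconvex on $C$. There is a Slater point in $\operatorname{int}C$, and $\mu=-1$. Yet the points $(a,0,t)$ show that $\psi(a)=-\infty$ for $a>0$.

(iii) The convexity assumption in Theorem 5.4(a) cannot be dropped. For $C=\mathbb R$, $f=x^3$ and $g=-x$, we have $\mu=0$, while the ordinary Lagrangian dual has value $-\infty$.

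**Remark 5.8.** For convex polynomials on $\mathbb R^n$ and $x$ in a compact set, Borwein, Li and Yao [4] obtain an error bound with exponent
$$\max\Big\{\frac{2}{(2d-1)^n+1},\ \frac1{\beta_{n-1}d^n}\Big\},\qquad\beta_k=\binom{k}{\lfloor k/2\rfloor}.$$
For a single convex polynomial, Li [9] obtains $1/((d-1)^n+1)$. The exponent in (5) is never smaller than these, is independent of $n$ when $s\le n$, and is exact for even $d$.

## 6. Quasiconvex polynomials on polyhedra

When $C$ is a polyhedron, $R_q(f)$ is polyhedral by Theorem 3.3. We now show that sublevel sets depart from this cone no faster than a paraboloid does, whatever the degree. For convex polynomials on $\mathbb R^n$, this can be read from the quadratic minorant in [18, Theorem 1.3]. Our argument uses weighted leading forms and starts on an orthant.

**Lemma 6.1.** *Let $h$ be a polynomial that is quasiconvex on $\mathbb R^l_+$, and let $d_1,\dots,d_l$ be nonnegative integers. Assume the following for every $y\in\mathbb R^l_+\setminus\{0\}$, with $k\doteq\max\{d_j:y_j>0\}$:*

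- *if $k=0$, then $t\mapsto h(ty)$ is bounded above on $\mathbb R_+$;*
- *if $k>0$, then it has degree $k$ and a positive leading coefficient.*

*Then for each $\lambda\in\mathbb R$ there is $c>0$ such that $y_j\le c(1+\|y\|)^{1/2}$ whenever $d_j>0$, $y\in\mathbb R_+^l$ and $h(y)\le\lambda$.*

**Proof.** Let $N\doteq\{j:d_j=0\}$. We may assume that $d_1$ is the smallest positive $d_j$, and put $\omega_0\doteq1/d_1$.

For $\omega>0$, give $y_j$ the weight $w_j\doteq1/d_j$ if $j\notin N$, and $w_j\doteq\omega$ if $j\in N$. Write $\delta_ty\doteq(t^{w_j}y_j)_j$. Let $W(\omega)$ be the largest weight of a monomial of $h$. Since $h$ contains $y_1^{d_1}$, we have $W(\omega)\ge1$. The sum of the terms of largest weight is
$$h_\omega(y)=\lim_{t\to+\infty}t^{-W(\omega)}h(\delta_ty).$$
It is quasiconvex on $\mathbb R^l_+$ and nonpositive on the half-axes $\mathbb R_+e_j$, $j\in N$.

*Step 1: the weight $\omega_0$.* We first show $h_{\omega_0}\ge0$ on $\mathbb R^l_+$. If not, $h_{\omega_0}(y)<0$ at some $y$ with positive coordinates, and $h(\delta_ty)\le0$ for large $t$. The vector $y'\doteq\lim_{t\to+\infty}t^{-\omega_0}\delta_ty$ then lies in $(S_0(h))^\infty=R_q(h)$. But $y_1'>0$, contrary to the hypothesis.

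If $W(\omega_0)>1$, then $h_{\omega_0}$ also vanishes on the half-axes with $j\notin N$. By quasiconvexity it would be nonpositive on the orthant, hence zero, which is impossible. So $W(\omega_0)=1$. Moreover, by Proposition 3.1, the nonnegative polynomial $h_{\omega_0}$ does not depend on $y_N\doteq(y_j)_{j\in N}$.

Next we show that

$$h_{\omega_0}(y)>0\quad\text{if } y\in\mathbb R^l_+\setminus\{0\},\ y_N=0. \tag{10}$$

The zero set of $h_{\omega_0}$ in $\mathbb R_+^l$ is closed, convex and invariant under $\delta_t$, and it contains $0$. Suppose it contains such a $y$, and let $k\doteq\min\{d_j:y_j>0\}$. Then it contains $y'\doteq\lim_{t\to+\infty}t^{-1/k}\delta_ty\neq0$, which is supported on indices with $d_j=k$. But $h_{\omega_0}(y')$ is the coefficient of $t^k$ in $h(ty')$, which is positive. This proves (10).

*Step 2: $W(2\omega_0)=1$.* This is clear if $h$ does not depend on $y_N$. Otherwise, by Step 1, the monomials involving $y_N$ have weight less than $1$ at $\omega_0$. Let $\omega^*>\omega_0$ be the first value at which one of them reaches weight $1$. Then $W(\omega)=1$ on $[\omega_0,\omega^*]$, and $p\doteq h_{\omega^*}$ depends on some $y_j$ with $j\in N$.

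By Proposition 3.1, $p(y+te_j)\to-\infty$ for all $y\in\operatorname{int}\mathbb R^l_+$. Put $u\doteq\nabla p(e_1)$. Since $p(te_1)$ is a positive multiple of $t^{d_1}$, we have $u_1>0$. By (4), for each $y\in\operatorname{int}\mathbb R^l_+$ and all large $t$,
$$u^\top(y+te_j-e_1)\le0.$$
If $u_j=0$, letting $y\to2e_1$ gives $u_1\le0$, a contradiction. So $u_j\ne0$, which means that $p$ contains a monomial $y_1^ay_j$ with $a\ge0$. Its weight is $1$, so $\omega^*=(d_1-a)\omega_0$. Being an integer multiple of $\omega_0$ larger than $\omega_0$, the number $\omega^*$ is at least $2\omega_0$.

*Step 3: the estimate.* Use the weight $\omega=2\omega_0$. Given $y\in\mathbb R^l_+$, put $t\doteq\max_{j\notin N}y_j^{d_j}$. We may assume $t\ge1$. Write $y=\delta_t\hat y$, so that $\max_{j\notin N}\hat y_j=1$.

As $t\to+\infty$, we have $t^{-1}h(\delta_t\hat y)\to h_{2\omega_0}(\hat y)$ uniformly for bounded $\hat y$. Also $h_{2\omega_0}=h_{\omega_0}$ where $\hat y_N=0$. By (10) and compactness, there are $t_0,\eta>0$ such that $h(y)>\lambda$ whenever $t\ge t_0$ and $\|\hat y_N\|\le\eta$.

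Thus $h(y)\le\lambda$ implies $t<t_0$ or $t^{2\omega_0}\le\|y_N\|/\eta$. Since $y_j\le t^{\omega_0}$ for $j\notin N$, the lemma follows. $\square$

**Theorem 6.2.** *Let $C$ be a polyhedron, $f\in\mathcal Q_d(C)$ and $\lambda\in\mathbb R$. There is $c>0$ such that*
$$\operatorname{dist}\big(x,R_q(f)\big)\le c(1+\|x\|)^{1/2}\quad\forall x\in S_\lambda(f).$$

**Proof.** Write $C=\Delta+C^\infty$ with $\Delta$ a polytope, and fix $x_0\in\operatorname{ri}C$. Choose $\rho\in\,]0,1[$ so that $b'\doteq x_0+\frac{\rho}{1-\rho}(x_0-b)\in C$ for all $b\in\Delta$.

If $x=b+v\in S_\lambda(f)$ with $b\in\Delta$ and $v\in C^\infty$, then $x_0+\rho v=\rho x+(1-\rho)b'$ lies in a fixed sublevel set $S_{\lambda'}(f)$. It therefore suffices to prove the estimate for the vectors $w\in C^\infty$ with $f(x_0+w)\le\lambda'$.

By Theorem 3.3(b), the cones $E_j\doteq\{v\in C^\infty:e(v)\le j\}$ are polyhedral. Subdivide $C^\infty$ by all hyperplanes occurring in their descriptions and by the coordinate hyperplanes. This gives finitely many pointed polyhedral cones $Q$, and each $Q\cap E_j$ is a face of $Q$.

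Let $r_1,\dots,r_l$ be nonzero generators of one such $Q$. For $w=\sum_jy_jr_j$ with $y\in\mathbb R^l_+\setminus\{0\}$, the face property gives
$$e(w)=\max\{e(r_j):y_j>0\},$$
and pointedness gives $\|y\|=O(\|w\|)$. So Lemma 6.1 applies to $h(y)\doteq f(x_0+\sum_jy_jr_j)$ with $d_j\doteq e(r_j)$. Since $\sum_{d_j=0}y_jr_j\in R_q(f)$, we obtain
$$\operatorname{dist}\big(w,R_q(f)\big)\le\sum_{d_j>0}y_j\|r_j\|=O\big((1+\|w\|)^{1/2}\big).\qquad\square$$

The polynomial $x_1^2-x_2$ on $\mathbb R^2$ shows that the exponent $1/2$ is optimal.

Error bounds for general polynomial systems carry an unspecified power of $1+\|x\|$ [11]. In our setting, the square root is enough.

**Corollary 6.3.** *Let $C$ be a polyhedron, $g_i\in\mathcal Q_d(C)$ for $i\in J$, and $K\cap\operatorname{ri}C\ne\emptyset$. There is $c>0$ such that*
$$\operatorname{dist}(x,K)\le c\,(1+\|x\|)^{1/2}\big(\varepsilon(x)^\gamma+\varepsilon(x)\big)\quad\forall x\in C.$$
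*In particular, this holds for every feasible system of polynomials that are quasiconvex on $\mathbb R^n$.*

**Proof.** We have $K^\infty=\bigcap_iR_q(g_i)$, an intersection of polyhedral cones. By Theorem 6.2 and Hoffman's lemma,

$$\operatorname{dist}(x,K^\infty)=O\big((1+\|x\|)^{1/2}\big)\quad\text{for } x\in C,\ \varepsilon(x)\le1. \tag{11}$$

If $\varepsilon(x)\le1$, let $v$ be the projection of $x$ onto $K^\infty$, and take $z,\theta$ from Theorem 5.2. The point $(1-\theta)x+\theta z+\theta v$ lies in $K$. Its distance to $x$ is $\theta\|z-(x-v)\|$, and (11) gives the required bound.

If $\varepsilon(x)>1$, fix $x_0\in K$ and put $\tau\doteq1/(d^2\varepsilon(x))$. By Lemma 2.1(b), estimate (11) applies to $x_0+\tau(x-x_0)$. Since $x_0+K^\infty\subseteq K$,
$$\operatorname{dist}(x,K)\le\tau^{-1}\operatorname{dist}\big(\tau(x-x_0),K^\infty\big)=O\big(\varepsilon(x)(1+\|x\|)^{1/2}\big).\qquad\square$$

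We do not claim that the power $1/2$ is optimal in Corollary 6.3. For convex quadratic systems on $\mathbb R^n$, no factor depending on $\|x\|$ is needed [20].
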